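\documentclass[12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand\RA{\ensuremath{\mathtt{RA}}}
\newcommand\WRA{\ensuremath{\mathtt{WRA}}}
\newcommand\SRA{\ensuremath{\mathtt{SRA}}}
\newcommand\SC{\ensuremath{\mathtt{SC}}}
\newcommand\CM{\ensuremath{\mathtt{CM}}}
\newcommand\PSPACE{\ensuremath{\mathsf{PSPACE}}}
\newcommand\Cons[1]{\ensuremath{\mathtt{CM}\text{-}\mathtt{Cons}(#1)}}
\newcommand\Phys{\ensuremath{\mathsf{Phys}}}
\newcommand\Lam{\ensuremath{\mathsf{Lam}}}
\newcommand\Lex{\ensuremath{\mathsf{Lex}}}
\newcommand\Gen{\ensuremath{\mathsf{Gen}}}
\newcommand\po{\mathrel{\mathtt{po}}}
\newcommand\rf{\mathrel{\mathtt{rf}}}
\newcommand\hb{\mathrel{\mathtt{hb}}}
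\newcommand\hbq{\mathrel{\mathtt{hb}^{?}}}
\newcommand\pco{\mathrel{\mathtt{pco}}}
\newcommand\Wr{\mathsf{W}}
\newcommand\Rd{\mathsf{R}}
\newcommand\M{\mathcal{M}}
\newcommand\A{\mathcal{A}}
\newcommand\CA{\mathcal{C}}
\newcommand\Put{\mathsf{put}}
\newcommand\Get{\mathsf{get}}
\newcommand\Pull{\mathsf{pull}}
\newcommand\All{\mathsf{all}}
\newcommand\inc{\mathsf{inc}}
\newcommand\dec{\mathsf{dec}}
\newcommand\zero{\mathsf{zero}}

\begin{document}

\begin{frontmatter}

\title{The limits of verifying the release-acquire semantics over register machines with timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abdulla, Anastasiadi, Atig, Exibard and Grahn showed that one can decide whether all runs of a register machine satisfy the Release-Acquire (\RA) semantics or its strong (\SRA) and weak (\WRA) variants, in polynomial time for \WRA. Their machines cannot ask which of two values is newer, as last-writer-wins stores do. We show how far their results extend when values can be compared in a timestamp order that respects causality.

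With Lamport timestamps, verification is undecidable for every model between sequential consistency and \WRA. This holds already for the standard last-writer-wins store with four replicas and two variables, scheduled by a finite automaton that sees neither values nor timestamps. For machines that may branch on comparisons, we prove undecidability with three threads and one variable under \emph{every} order that is logical (determined by the execution graph), fair (no write beats infinitely many others) and symmetric (thread identifiers are only compared). None of the three conditions can be dropped. Physical time and lexicographic vector clocks make \WRA, \RA{} and \SRA{} verification \PSPACE-complete, and we construct a logical and fair order under which all three are decidable. Under every order, \WRA{} verification is \PSPACE-hard with a single thread.
\end{abstract}

\begin{keyword}
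Weak memory \sep Release-Acquire \sep Register machines \sep Logical clocks \sep Undecidability
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Release-Acquire (\RA) semantics and its strong (\SRA) and weak (\WRA) variants describe both shared memory in programming languages and causally consistent data stores~\cite{taming,lahavboker,causal}. Their \emph{verification} problem asks whether every run of a given implementation is consistent. Abdulla, Anastasiadi, Atig, Exibard and Grahn~\cite{source} study it for implementations given as \emph{register machines}: finite automata that receive values, copy them between registers and return them. They obtain an $O(n^5)$ algorithm for \WRA{} and \PSPACE-completeness for \RA{} and \SRA. They name vector clocks among the mechanisms that such machines should model, and they propose more expressive machines as future work.

Replicated stores rely on one operation that these machines lack. A replica that holds one value and receives another keeps the one with the larger timestamp. This is the \emph{last-writer-wins} rule~\cite{rfc677,rdt}, and the timestamps are often those of a Lamport clock~\cite{lamport,cops}. The rule never inspects the values, so it preserves the data independence on which~\cite{source} is built. Still, with Lamport clocks no register machine of~\cite{source} can express it (Proposition~\ref{prop:plain}).

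We ask whether verification stays decidable once the machine can compare timestamps. The answer depends on how the timestamps order concurrent writes. Three properties of this order are natural in a distributed system. It should be \emph{logical}, so that it needs no synchronized clocks. It should be \emph{fair}, so that a thread that keeps writing eventually beats any given write. It should be \emph{symmetric}, so that all threads follow the same rule, up to comparing their identifiers. We show that decidability is compatible with any two of these properties and never with all three.

\textbf{Related Work.}
The closest work is~\cite{source}, whose machines are ours without comparisons. Bouajjani et al.~\cite{causal} show that verifying causal consistency is undecidable for finite-state implementations in general, and that \WRA{} becomes decidable for a class of data-independent implementations. Their undecidability proof, like that of Alur et al.\ for sequential consistency~\cite{amp}, concerns implementations that are not data independent. Our machines are data independent, and each read has a known source. Conrado and Pavlogiannis prove undecidability of reachability for \emph{programs} running under \RA~\cite{cp-ra}, which is a different problem. They also define the three models considered here in monadic second-order logic~\cite{cp-mso}.

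Finite representations of timestamps are known from gossip automata~\cite{gossip}, from bounded version vectors~\cite{bvv}, and from the verification of replicated data types~\cite{lar}. Our \PSPACE{} upper bounds use the same idea of keeping only the relative order of the timestamps still in use.

Lamport clocks compute with maximum and addition, and comparison problems for max-plus automata are undecidable~\cite{krob}. Our first reduction adapts a technique from that area~\cite{abk,acmp}: a wrong zero test leaves a permanent error, which is detected at the end. Detecting it by comparison with a running average appears in~\cite{acmp}. In our setting the quantities must be the clocks of a fixed protocol, and the reads that update them must not create violations of their own. Our second reduction cannot use this technique, since it assumes no arithmetic structure on timestamps.

\textbf{Contribution:}
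We extend register machines with a \emph{merge}, which keeps the newer of two values, and with \emph{guards}, which branch on a comparison. All our timestamp orders extend happens-before. The lower bounds below hold for every model between sequential consistency (\SC) and \WRA, and the upper bounds for \WRA, \RA{} and \SRA.
\begin{itemize}
\item Under Lamport clocks, verification is undecidable without guards. The implementation can be the standard last-writer-wins store with four replicas and two variables, with only its finite-state schedule as input (Section~\ref{sec:scalar}).
\item With guards, verification is undecidable under every logical, fair and symmetric order, for three threads and one variable (Section~\ref{sec:general}).
\item Under every order, verification is \PSPACE-hard for one thread, one variable and no guards. So the polynomial bound for \WRA{} does not survive merges, unless $\mathsf{P}=\PSPACE$ (Section~\ref{sec:hard}).
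\item Each of the three conditions is needed. Verification is \PSPACE-complete under physical time, which is not logical, and under lexicographic vector clocks, which are not fair. We also construct a logical and fair order with decidable verification. It shows in addition that the general undecidability result fails for two threads (Section~\ref{sec:upper}).
\end{itemize}

\section{Preliminaries}

We follow~\cite{source} for machines and consistency models, and add the notion of an arbitration policy. Threads are positive integers, and variables come from a fixed countable set. For a relation $R$, we write $R^?$ for its reflexive closure and $R^+$ for its transitive closure.

\subsection{Register Machines}

\begin{definition}
A \emph{register machine with timestamps}, or \emph{machine}, is a tuple $\M=\langle Q,q_{\mathtt{init}},\Delta\rangle$. Here $Q$ is a finite set of states, $q_{\mathtt{init}}\in Q$, and $\Delta$ is a finite set of transitions. Each transition carries one of the following operations, where $\theta$ is a thread, $x$ is a variable and $a,b$ are registers:
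\begin{itemize}
\item a \emph{write} $(\Wr,\theta,x,a)$, a \emph{read} $(\Rd,\theta,x,a)$, or a \emph{copy} $a:=b$;
\item a \emph{merge} $a:=\max(a,b)$;
\item a \emph{guard} $[a\prec b]$ or $[a\preceq b]$.
\end{itemize}
A machine without merges and guards is \emph{plain}.
\end{definition}

The plain machines are those of~\cite{source}. We allow a transition to carry a regular expression over operations. It stands for a subautomaton with fresh inner states, in which $a:=a$ serves as an $\epsilon$-step.

The last-writer-wins store keeps one replica $a_{\theta,x}$ of each variable $x$ at each thread $\theta$. It has three operations:
\begin{align*}
\Put_\theta(x)&=(\Wr,\theta,x,a_{\theta,x}),\\
\Get_\theta(x)&=(\Rd,\theta,x,a_{\theta,x}),\\
\Pull_{\theta\phi}(x)&=\bigl(a_{\theta,x}:=\max(a_{\theta,x},a_{\phi,x})\bigr)\;\Get_\theta(x).
\end{align*}
A \emph{scheduled store} is a machine whose transitions carry only these three expressions. Its automaton decides which sequences of requests and synchronizations may occur. It has no guards, so every path of the automaton can be followed regardless of the timestamps.

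\subsection{Execution Graphs}

No operation depends on the values that threads write. As in~\cite{source}, we therefore work with \emph{differentiated} runs, in which written values are distinct, and we identify a value with the event that wrote it.

An \emph{event} is named by its thread and its position in that thread. It is labelled as a read or a write of some variable. A \emph{trace} is a sequence of events that lists the events of each thread in order. It assigns to each read a \emph{source}, which is an earlier write to the same variable. Traces are finite unless stated otherwise.

The \emph{execution graph} of a trace consists of its events, the order $\po$ of the events within each thread, and the relation $\rf$ from sources to their reads. It does not record the interleaving. \emph{Happens-before} is ${\hb}=({\po}\cup{\rf})^+$. It is contained in the order of the trace, so it is acyclic.

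\subsection{Arbitration Policies}

\begin{definition}
A \emph{policy} assigns to every trace a strict total order $\prec$ on its writes, such that
\begin{itemize}
\item[(P1)] $w\hb w'$ implies $w\prec w'$, and
\item[(P2)] extending a trace does not change the order of its existing writes.
\end{itemize}
By (P2), a policy also orders the writes of an infinite trace. A policy is
\begin{itemize}
\item \emph{logical} if traces with the same execution graph get the same order;
\item \emph{fair} if, in every infinite trace with finitely many threads, each write has finitely many $\prec$-predecessors;
\item \emph{symmetric} if the order is preserved when the threads that occur in a trace are renamed by a strictly increasing map.
\end{itemize}
A policy \emph{over} a set $\Theta$ of threads is defined in the same way, with all traces and renamings confined to $\Theta$.
\end{definition}

Fairness is the prefix-finiteness condition that Lahav et al.~\cite{fair} impose on coherence orders. Symmetry is known in distributed computing as order-invariance~\cite{naor}. We use three standard policies.
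\begin{itemize}
\item \Phys{} (physical time) orders the writes as they occur in the trace.
\item \Lam{} (Lamport clocks~\cite{lamport}) orders them by $t(w)$, the largest number of writes on an $\hb$-chain that ends in $w$. A tie is won by the larger thread.
\item \Lex{} orders them lexicographically by their vector clocks~\cite{mattern}. Coordinate $\phi$ of the vector clock of an event $e$ counts the writes $w$ of thread $\phi$ with $w\hbq e$. Distinct writes have distinct vector clocks.
\end{itemize}

\begin{example}
Let thread $1$ perform two puts, then let thread $2$ perform $m\geq1$ puts and pull from thread $1$, all on one variable. Under \Phys, thread $2$ keeps its own value. Under \Lam, it does so iff $m\geq2$. Under \Lex{} it never does, since $(0,m)$ is below $(2,0)$ for all $m$.
\end{example}

Table~\ref{tab:policies} lists the properties of these policies, which follow from the definitions. It also lists the policy \Gen{} of Section~\ref{sec:generic}.

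\begin{table}[ht]
\centering
\begin{tabular}{lcccl}
\hline
Policy & Logical & Fair & Symmetric & Verifying \WRA, \RA, \SRA\\
\hline
\Lam  & yes & yes & yes & undecidable\\
\Phys & no  & yes & yes & \PSPACE-complete\\
\Lex  & yes & no  & yes & \PSPACE-complete\\
\Gen  & yes & yes & no  & decidable\\
\hline
\end{tabular}
\caption{Four policies and our results for them.}\label{tab:policies}
\end{table}

Our result on scheduled stores uses only three features of \Lam.

\begin{definition}
A policy is a \emph{scalar clock} if each write $w$ of each trace has a positive integer \emph{timestamp} $t(w)$, unchanged when the trace is extended, such that
\begin{itemize}
\item[(C1)] $w\hb w'$ implies $t(w)<t(w')$;
\item[(C2)] $t(w)<t(w')$ implies $w\prec w'$;
\item[(C3)] $t(w)=n$ if $w$ is the $n$-th write of a thread that has so far read only its own writes.
\end{itemize}
\end{definition}

Ties may be broken in any way. Another example is obtained by taking $t(w)$ to be the sum of the vector clock of $w$.

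\subsection{Operational Semantics}

Fix a policy $\A$. A configuration of $\M$ consists of a state, the trace produced so far, and the content of each register. A content is a write of the trace or the symbol $\bot$, which lies below all writes. Initially the state is $q_{\mathtt{init}}$, the trace is empty, and all registers hold $\bot$.

The operation $(\Wr,\theta,x,a)$ appends a write of $\theta$ to $x$ and stores it in $a$. The operation $(\Rd,\theta,x,a)$ appends a read of $\theta$ whose source is the content of $a$. If that content is not a write to $x$, the read is \emph{faulty} and the run stops. This covers the ghost reads and the mismatched reads of~\cite{source}. A copy has its usual meaning. A merge stores in $a$ the $\prec$-larger of the two contents. A guard can be taken only if the two contents compare as stated. A \emph{run under $\A$} is a finite sequence of such steps from the initial configuration.

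\subsection{Consistency Models}

For distinct writes $w,w'$ to $x$, let $w\pco_x w'$ hold if $w\hb r$ for some read $r$ with source $w'$. Let ${\pco}=\bigcup_x{\pco_x}$.

\begin{definition}
An execution graph satisfies
\begin{itemize}
\item \WRA{} if it has no read $r$ and writes $w,w'$ to the same variable with $w\rf r$ and $w\hb w'\hb r$;
\item \RA{} if ${\hb}\cup{\pco_x}$ is acyclic for every variable $x$;
\item \SRA{} if ${\hb}\cup{\pco}$ is acyclic;
\item \SC{} if some total order on its events extends $\po$ and makes the source of each read the last preceding write to its variable.
\end{itemize}
\end{definition}

As sets of graphs, $\SC\subseteq\SRA\subseteq\RA\subseteq\WRA$. A \emph{model between \SC{} and \WRA} is any set \CM{} of graphs with $\SC\subseteq\CM\subseteq\WRA$. A run satisfies \CM{} if it has no faulty read and its graph is in \CM. If a run satisfies \SC, so do its prefixes, by restricting the total order.

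\begin{definition}
For a fixed policy $\A$, the problem $\Cons{\A}$ asks whether all runs under $\A$ of a given machine satisfy \CM.
\end{definition}

On plain machines the policy plays no role, and this is the problem of~\cite{source}.

\section{Lower bounds for machines with timestamps}

This section proves the following theorem.

\begin{theorem}\label{thm:lower}
Let \CM{} be a model between \SC{} and \WRA, and let $\A$ be a policy.
\begin{itemize}
\item[(a)] If $\A$ is a scalar clock, then $\Cons{\A}$ is undecidable, even for scheduled stores with four threads and two variables.
\item[(b)] If $\A$ is logical, fair and symmetric over $\{1,2,3\}$, then $\Cons{\A}$ is undecidable, even for machines with these three threads, one variable and eight registers.
\item[(c)] $\Cons{\A}$ is \PSPACE-hard, even for machines with one thread, one variable and no guards.
\end{itemize}
\end{theorem}

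Each reduction builds a machine that either has a run violating \WRA{} or has only runs satisfying \SC. The machine depends on neither \CM{} nor $\A$, and $\A$ need not be computable.

\subsection{Counter automata}

An \emph{arithmetic program} is a finite graph with an initial and a final location. Its edges carry triples $(p,q,s)$ of integers with $p,q\geq1$ and $s\geq0$. It works on one number, initially $1$. An edge $(p,q,s)$ can be taken when the number is $pj+s$ for an integer $j\geq0$, and it changes the number to $qj+s$.

A \emph{counter automaton} is a finite graph with an initial and a final location whose edges carry $\inc_i$, $\dec_i$ or $\zero_i$, for $i\in\{1,2\}$. Along any path from the initial location, the counter $c_i\in\mathbb Z$ is the number of $\inc_i$ edges minus the number of $\dec_i$ edges taken so far. The path is \emph{valid} if $c_i=0$ at each $\zero_i$ edge. The automaton \emph{accepts} if some valid path reaches the final location. The next lemma is standard.

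\begin{lemma}\label{lem:minsky}
It is undecidable whether an arithmetic program can reach its final location. It is undecidable whether a counter automaton accepts, even if every valid path to its final location ends with $c_1=c_2=0$.
\end{lemma}

\begin{proof}
Halting is undecidable for machines with two nonnegative counters that start at zero~\cite{minsky}. Represent the counter values $(i,j)$ by $2^i3^j$. For the first counter, increment, decrement and zero test become $(1,2,0)$, $(2,1,0)$ and $(2,2,1)$. For the second they become $(1,3,0)$, $(3,1,0)$ and a choice between $(3,3,1)$ and $(3,3,2)$. This proves the first claim.

For the second, start with $\inc_1$ and replace each edge $(p,q,s)$ by
\[
(\dec_1^p\,\inc_2^q)^*\;\dec_1^s\,\inc_2^s\;\zero_1\;(\dec_2\,\inc_1)^*\;\zero_2 .
\]
A valid path through this expression from $(n,0)$ exists iff $n=pj+s$ for some $j\geq0$, and it ends in $(qj+s,0)$. From the old final location, lead to a new one by $\dec_1^*\,\zero_1\,\zero_2$.
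\end{proof}

In the next two subsections, $\CA$ is a counter automaton of this form.

\subsection{Scalar clocks}\label{sec:scalar}

We represent the counters by differences between the numbers of writes of threads $1$, $2$ and $3$. A zero test is an exchange of values between two of these threads. If the counter is zero, each thread keeps its own value. Otherwise one of them adopts a much newer value, and its clock stays ahead of its number of writes forever. Thread $4$ writes at the average rate of the other three. Its last value wins a final merge exactly when no test was wrong.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The variables are $x$ and $y$. We omit the argument of an operation when it is $x$, and we write $a_\theta$ for $a_{\theta,x}$. The scheduled store has three phases.
\begin{itemize}
\item \textbf{The initialization phase} is $\Put_4(y)\;\Put_4\;\Put_1^2\;\Put_2^2\;\Put_3^2$.
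\item \textbf{The simulation phase} is a copy of $\CA$. Define
\begin{align*}
S_\theta&=\Put_\theta^6\;\Put_4^2 &&(\theta\in\{1,2,3\}),\\
Z_\theta&=\Put_\theta\;\Pull_{\theta2}\;\Put_2^2\;\Pull_{2\theta}\;\Put_\theta\;\Put_{4-\theta}^2\;\Put_4^2 &&(\theta\in\{1,3\}).
\end{align*}
Replace $\inc_1,\dec_1,\zero_1$ by $S_1,\;S_2S_3,\;Z_1$, and replace $\inc_2,\dec_2,\zero_2$ by $S_3,\;S_1S_2,\;Z_3$.
\item \textbf{The output phase} starts at the final location of $\CA$ and is
\[
\Put_4\;\Pull_{12}\;\Pull_{13}\;\Pull_{14}\;\Put_1(y)\;\Put_1\;\Pull_{41}\;\Get_4(y).
\]
\end{itemize}
No read is faulty. Call a run \emph{complete} if it finishes the output phase. Let $y_4$ and $y_1$ be the writes to $y$ of threads $4$ and $1$. Let $x_4$ and $x_1$ be their writes to $x$ in the output phase, and let $u$ be the write returned by $\Pull_{14}$. Then $x_4\preceq u$, and $u\prec x_1$ by (P1). Hence $\Pull_{41}$ returns $x_1$. The last read returns $y_4$.

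Let $N_\theta$ be the current number of writes of $\theta$, on both variables. After initialization all $N_\theta$ equal $2$, and $Z_1$ and $Z_3$ add $2$ to each of them. So between simulated edges we have
\begin{equation}\label{eq:counts}
N_1-N_2=6c_1,\qquad N_3-N_2=6c_2,\qquad N_1+N_2+N_3=3N_4 .
\end{equation}
Let $N$ be the value of $N_4$ when the output phase starts. Thread $4$ has not read by then, so $t(x_4)=N+1$ by (C3).

For $\theta\leq3$, define the \emph{excess} $e_\theta=t(a_\theta)-N_\theta$, where $t(a_\theta)$ is the timestamp of the content of $a_\theta$. It is $0$ after initialization. It never decreases during the simulation. Indeed, by (C2) a pull replaces $t(a_\theta)$ by the larger of two timestamps. At a put, the old content of $a_\theta$ has been written or read by $\theta$, so $t(a_\theta)$ grows by at least $1$ by (C1).

\emph{A complete run along a valid path violates \WRA.}
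We show by induction that during the simulation each thread reads only its own writes. As long as this holds, $t(a_\theta)=N_\theta$ by (C3). Pulls occur only in the expressions $Z_\theta$, and a valid path enters $Z_\theta$ with $N_\theta=N_2=n$, say. At the first pull, $\theta$ holds timestamp $n+1$ and receives $n$. At the second, thread $2$ holds $n+2$ and receives $n+1$. Both keep their own writes, which completes the induction.

The path ends with $c_1=c_2=0$. By~\eqref{eq:counts}, the registers $a_1,a_2,a_3$ then all have timestamp $N$, so $u=x_4$. Writing $r$ for the last read, we get
\[
y_4\hb x_4\hb y_1\hb x_1\hb r\qquad\text{and}\qquad y_4\rf r .
\]
This violates \WRA.

\emph{A complete run along an invalid path has $u\neq x_4$.}
Some $Z_\theta$ is entered with $N_\theta=n$, $N_2=m$ and $|n-m|\geq6$. If $m\geq n+6$, then after the first pull $t(a_\theta)\geq m$ and $N_\theta=n+1$, so $e_\theta\geq5$. If $n\geq m+6$, then after the second pull $t(a_2)\geq n+1$ and $N_2=m+2$, so $e_2\geq5$. When the output phase starts, \eqref{eq:counts} therefore gives
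\[
t(a_1)+t(a_2)+t(a_3)\geq 3N+5>3\,t(x_4).
\]
After $\Pull_{12}\,\Pull_{13}$ we thus have $t(a_1)>t(x_4)$, and so $u\neq x_4$.

\emph{A complete run with $u\neq x_4$ satisfies \SC.}
Let $H$ be the set of events of threads $1,2,3$ up to and including the read of $\Pull_{14}$. These events access $x$, and their sources lie in $H$. List the writes of $H$ in the order $\prec$. After each write, insert the reads in $H$ that have it as their source, in the order of the trace. This list respects $\po$. Indeed, each event of $\theta$ in $H$ writes or reads the current content of $a_\theta$, and this content never decreases and strictly increases at each put.

Continue the list with $y_1$, then all writes of thread $4$ in program order, then $x_1$, and finally the two reads of thread $4$. The result extends $\po$. The last two reads return $x_1$ and $y_4$, which are the last writes to $x$ and $y$ in the list. So the run satisfies \SC.

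We conclude as follows. If $\CA$ accepts, some run violates \WRA. Suppose that $\CA$ does not accept. A run that enters the output phase is a prefix of a complete run along an invalid path, so it satisfies \SC. For any other run, list the events of threads $1,2,3$ as we listed $H$, followed by the writes of thread $4$. Thus all runs satisfy \SC, and Lemma~\ref{lem:minsky} gives the result.
\end{proof}

\subsection{Logical, fair and symmetric policies}\label{sec:general}

A general policy need not order two isolated threads by their numbers of writes. It may let one of them win for a very long time, and then the other. Comparing two threads with each other therefore need not reveal whether they have written equally often. We compare both with a third thread instead.

Consider the \emph{read-free} traces in which threads $1,2,3$ write to one variable $x$. Let $(\theta,n)$ denote the $n$-th write of $\theta$.

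\begin{lemma}\label{lem:ruler}
Let $\A$ be logical and fair over $\{1,2,3\}$.
\begin{enumerate}
\item One total order $\prec$ on all pairs $(\theta,n)$ restricts to the order of every read-free trace.
\item For distinct threads $\theta,\psi$ there is a nondecreasing, unbounded function $f_{\theta\psi}\colon\mathbb N_{>0}\to\mathbb N$ such that $(\theta,n)\prec(\psi,l)$ iff $n\leq f_{\theta\psi}(l)$.
\item If $\A$ is also symmetric, then $f_{13}=f_{23}$ and $f_{31}=f_{21}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\prec$ be the order of the infinite trace in which the three threads write in turn. Any read-free trace can be extended until all three threads have written equally often. It then has the same graph as a prefix of the infinite trace. Since $\A$ is logical, (P2) gives the first claim.

Let $f_{\theta\psi}(l)$ be the number of writes of $\theta$ below $(\psi,l)$. It is finite by fairness. By (P1), these writes are the first ones of $\theta$, and $f_{\theta\psi}$ is nondecreasing. If it were bounded, some write of $\theta$ would lie above all writes of $\psi$, against fairness.

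For the last claim, let $\theta\in\{1,3\}$ and $\psi=4-\theta$. Take a trace with $n$ writes of $\theta$ and $l$ writes of $\psi$. The renaming that sends $\theta$ to $2$ and fixes $\psi$ is strictly increasing. Hence $(\theta,n)\prec(\psi,l)$ iff $(2,n)\prec(\psi,l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The registers are $a_1,a_2,a_3,z,u,u',v,v'$. Let $\Put_\theta=(\Wr,\theta,x,a_\theta)$ and $\All=\Put_1\Put_2\Put_3$. For $\theta\in\{1,3\}$ and $\psi=4-\theta$, define
\begin{align*}
U_\theta&=(z:=a_\psi),\\
V_\theta&=(u:=a_\theta)\,(v:=a_2)\;\All\;(u':=a_\theta)\,(v':=a_2),\\
T_\theta&=\All^*\,\bigl(U_\theta\,\All^*\,V_\theta+V_\theta\,\All^*\,U_\theta\bigr)\;[u\prec z]\,[z\prec u']\,[v\prec z]\,[z\prec v'].
\end{align*}
The machine first executes $\All$. It then runs a copy of $\CA$, with $\inc_1,\dec_1,\zero_1$ replaced by $\Put_1,\;\Put_2\Put_3,\;T_1$, and with $\inc_2,\dec_2,\zero_2$ replaced by $\Put_3,\;\Put_1\Put_2,\;T_3$. From the final location it executes
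\begin{equation}\label{eq:trap}
(\Wr,1,x,z)\;(\Wr,1,x,a_1)\;(\Rd,1,x,z).
\end{equation}
A run that finishes~\eqref{eq:trap} violates \WRA. Every other run is read-free and so satisfies \SC. It remains to show that the final location can be reached iff $\CA$ accepts.

Let $N_\theta$ be the number of writes of $\theta$, so that $a_\theta$ holds $(\theta,N_\theta)$. Between simulated edges we have $N_1-N_2=c_1$ and $N_3-N_2=c_2$, because $T_\theta$ writes only through $\All$. So it suffices to show that $T_\theta$ can be traversed iff it is entered with $N_\theta=N_2$. Put $f=f_{\theta\psi}=f_{2\psi}$, by Lemma~\ref{lem:ruler}.

Suppose that $T_\theta$ is traversed. Let $n$ and $m$ be the values of $N_\theta$ and $N_2$ at the start of $V_\theta$, and let $z$ receive $(\psi,l)$. The guards say that
\[
(\theta,n)\prec(\psi,l)\prec(\theta,n+1)\qquad\text{and}\qquad(2,m)\prec(\psi,l)\prec(2,m+1).
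\]
They hold iff $n=f(l)=m$. As $\All$ preserves $N_\theta-N_2$, this difference was $0$ on entry.

Conversely, let $N_\theta=N_2$ on entry. Since $f$ is nondecreasing and unbounded, there is $l\geq N_\psi$ with $f(l)\geq N_\theta$. Set $\alpha=l-N_\psi$ and $\beta=f(l)-N_\theta$. Execute
\[
\All^{\alpha}\,U_\theta\,\All^{\beta-\alpha}\,V_\theta\quad\text{if }\alpha\leq\beta,
\qquad
\All^{\beta}\,V_\theta\,\All^{\alpha-\beta-1}\,U_\theta\quad\text{if }\alpha>\beta .
\]
In both cases $z$ receives $(\psi,l)$, and $V_\theta$ starts with $N_\theta=N_2=f(l)$. So the four guards hold.
\end{proof}

\subsection{The \PSPACE{} lower bound}\label{sec:hard}

With one thread, (P1) forces $\prec$ to be the program order. A merge then computes a disjunction, with an older write as false and a newer write as true.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We reduce from universality of nondeterministic finite automata, which is \PSPACE-complete~\cite{ms}. Given such an automaton, use registers $\mathit{old}$, $\mathit{new}$, $\mathit{out}$, and $a_s,b_s$ for each state $s$. The machine executes $(\Wr,1,x,\mathit{old})\,(\Wr,1,x,\mathit{new})$. It copies $\mathit{new}$ to $a_s$ if $s$ is initial, and $\mathit{old}$ otherwise.

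It then repeats the following any number of times. It chooses a letter $\sigma$, sets every $b_s$ to $\mathit{old}$, executes $b_{s'}:=\max(b_{s'},a_s)$ for every transition $(s,\sigma,s')$, and copies every $b_s$ to $a_s$. By induction, $a_s$ holds the newer write iff $s$ is reachable on the word chosen so far.

Finally it sets $\mathit{out}:=\mathit{old}$, merges into $\mathit{out}$ every $a_s$ with $s$ accepting, and executes $(\Rd,1,x,\mathit{out})$. If the word is rejected, this read returns the older write and violates \WRA. All other runs satisfy \SC. The machine has polynomial size.
\end{proof}

\section{Upper bounds when one condition is dropped}\label{sec:upper}

We now show that each hypothesis of Theorem~\ref{thm:lower}(b) is needed.

\begin{theorem}\label{thm:upper}
The following hold for each $\CM\in\{\WRA,\RA,\SRA\}$.
\begin{itemize}
\item[(a)] $\Cons{\Phys}$ and $\Cons{\Lex}$ are \PSPACE-complete.
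\item[(b)] $\Cons{\Gen}$ is decidable for a computable, logical and fair policy \Gen, the same for all three models.
\item[(c)] It is \PSPACE-complete to decide whether all runs of a machine under all policies satisfy \CM.
\end{itemize}
\end{theorem}

\subsection{Detecting violations}

The \emph{plain word} of a run is its sequence of operations, with guards deleted and with each merge replaced by the copy that it performs. It determines the trace. The next lemma uses the shortcutting of cycles along $\po$ from~\cite{source}.

\begin{lemma}\label{lem:observer}
For a machine $\M$ and $\CM\in\{\WRA,\RA,\SRA\}$, there is a nondeterministic finite automaton that accepts the plain word of a run of $\M$ iff the run violates \CM. Its states have size polynomial in $\M$, and its transitions and accepting states can be recognized in polynomial time.
\end{lemma}

\begin{proof}
Faulty reads are detected by recording, for each register, the variable of its content or $\bot$. Let $k$ be the number of threads of $\M$. We claim that every other violation is witnessed by the relations $\hb$ and $\rf$ on at most $3k$ events. For \WRA, three events suffice. For \RA{} and \SRA, take a forbidden cycle with the least number $m\geq1$ of $\pco$ edges, and write it as
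\[
w_1\hbq u_1\pco w_2\hbq u_2\pco\cdots\pco w_m\hbq u_m\pco w_1 .
\]
Suppose that $w_i$ and $w_j$ belong to one thread for some $i\neq j$, say with $w_i\hbq w_j$. Replacing the part from $w_i$ to $w_j$ by this step gives a forbidden cycle with fewer $\pco$ edges. Hence $m\leq k$. The writes $w_i,u_i$ and one read for each $\pco$ edge form the witness.

The automaton marks at most $3k$ events as they occur, and remembers their labels. For each marked event $e$ it keeps two sets. The set $H_e$ contains the registers that hold $e$. The set $K_e$ contains the threads whose last event $f$, and the registers whose content $f$, satisfy $e\hbq f$. They are updated as follows.
\begin{itemize}
\item At $(\Wr,\theta,x,a)$, the register $a$ leaves $H_e$, and it belongs to $K_e$ iff $\theta$ does.
\item At $(\Rd,\theta,x,a)$, the thread $\theta$ joins $K_e$ if $a\in K_e$.
\item At $a:=b$, the register $a$ takes over the memberships of $b$.
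\end{itemize}
Suppose that the current event $f$, with thread $\theta$ and register $a$, is marked. After the update, an earlier marked event $e$ has $e\hb f$ iff $\theta\in K_e$. It has $e\rf f$ iff $f$ is a read and $a\in H_e$. The automaton records these facts. It sets $(H_f,K_f)=(\{a\},\{\theta,a\})$ if $f$ is a write, and $(H_f,K_f)=(\emptyset,\{\theta\})$ otherwise. It accepts if a read was faulty or if the recorded facts witness a violation.
\end{proof}

\subsection{Membership in \PSPACE}\label{sec:pspace}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Hardness is Theorem~\ref{thm:lower}(c). For membership, we give a summary of polynomial size that determines how any two registers compare and that can be updated at each step.

For \Phys, the summary is the total preorder that $\preceq$ induces on the registers. A write makes its register the unique maximum. A copy moves its target to the class of its source, and so does the copy performed by a merge.

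For \Lex, give each thread the vector clock of its last event, and each register that of its content. Use the zero vector if there is none. For each thread $\phi$ of $\M$, the summary contains the total preorder of all threads and registers by coordinate $\phi$. These preorders determine lexicographic comparisons. At $(\Wr,\theta,x,a)$, the thread $\theta$ becomes the unique maximum in coordinate $\theta$ and keeps its other coordinates, and then $a$ receives its vector. At $(\Rd,\theta,x,a)$, the thread $\theta$ receives the coordinatewise maximum of its vector and that of $a$. Copies and merges transfer a vector. Each of these updates is determined by the preorders.

In both cases we guess a run step by step. We store only the state of $\M$, the summary, and a state of the automaton of Lemma~\ref{lem:observer}. This finds a violation in nondeterministic polynomial space, and Savitch's theorem gives the result.
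\end{proof}

\subsection{A logical and fair policy with decidable verification}\label{sec:generic}

We build \Gen{} by finite extensions, in the manner of Kleene and Post~\cite{kleenepost}. The machines are treated one at a time. If the part of the policy fixed so far still allows the current machine to fail, we extend the policy so that it does fail. Otherwise no later choice can make it fail. The main point is that the two cases can be told apart effectively.

The \emph{past} of an event $e$ is the execution graph restricted to $\{f\mid f\hbq e\}$. A \emph{view} is the past of a write in some trace. Views are finite objects and can be enumerated. Distinct writes of one trace have distinct views, since a write is the $\hb$-greatest event of its view. The \emph{subviews} of a view are the views of the other writes that it contains.

A \emph{plan} is a finite or infinite sequence of distinct views in which each view is preceded by all its subviews. Any view can be added to a finite plan that lacks it, by first appending its missing subviews in order of size. A plan that contains every view defines a policy, which orders the writes of a trace as the plan orders their views. This policy satisfies (P1) by the definition of a plan, and (P2) because the past of an event never changes. It is logical. It is fair because each view has finitely many predecessors in the plan.

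A \emph{free run} of a machine is defined like a run, but without a policy. Each new write is inserted anywhere into the order $\prec$ of the earlier writes, provided that it lies above its $\hb$-predecessors. For a finite plan $L$, call a write \emph{listed} if its view is in $L$. An \emph{$L$-run} is a free run in which the listed writes are ordered as in $L$ and lie below all unlisted writes.

\begin{lemma}\label{lem:plan}
Given $\M$, $\CM\in\{\WRA,\RA,\SRA\}$ and a finite plan $L$, one can decide whether some $L$-run of $\M$ violates \CM, and compute one if so. For empty $L$, the decision problem is in \PSPACE.
\end{lemma}

\begin{proof}
For each thread $\theta$, add a register $\mathit{top}_\theta$ that holds the $\prec$-greatest write that $\theta$ has written or read, initially $\bot$. Every write that happens before a new write of $\theta$ is equal to, or happens before, a write that $\theta$ has written or read. So the new write lies above its $\hb$-predecessors iff it lies above $\mathit{top}_\theta$. Call a write \emph{live} if some register, old or new, holds it.

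Let $B$ be the largest number of events in a view of $L$, with $B=0$ if $L$ is empty. The \emph{summary} of an $L$-run consists of
\begin{enumerate}
\item[(i)] the past of the last event of each thread and the view of the content of each register, each taken to be empty if there is no such event and replaced by a symbol $\top$ if it has more than $B$ events;
\item[(ii)] the total preorder that $\preceq$ induces on the registers.
\end{enumerate}
There are finitely many summaries. The past of a new event consists of the past of its predecessor in the thread, the view of its source if it is a read, and the event itself with its incoming edges. If one of these parts has more than $B$ events, so does the whole. Hence (i) can be updated. It tells which live writes are listed and where they stand in $L$, and it tells the same of a new write. Part (ii) determines the outcomes of guards and merges, and its own update at every step other than a write.

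Now let $w$ be a new write of $\theta$. If $w$ is listed, then $L$ forces its position. This position is above its $\hb$-predecessors because $L$ is a plan, and (i) determines how $w$ compares with the live writes.

If $w$ is unlisted, it must lie above $\mathit{top}_\theta$ and above all listed live writes. Every position among the live writes that meets these two constraints can be realized. To see this, take the live writes that are to be below $w$ together with all listed writes, live or not. Insert $w$ directly above the greatest of them, or at the bottom if there are none. A live write that is to be above $w$ is unlisted, so it exceeds all the writes just taken and does end up above $w$.

Thus the summaries that can follow a step depend only on the current summary and the operation, and they can be computed. The problem reduces to reachability in the finite product of $\M$, the summaries, and the automaton of Lemma~\ref{lem:observer}. A path in this product yields an $L$-run by the insertions above. For empty $L$, the summaries have polynomial size.
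\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Fix a computable enumeration $(\M_s,\CM_s)_{s\geq1}$ of all pairs of a machine and one of the three models. Fix also a computable enumeration $(V_s)_{s\geq1}$ of all views. Let $L_0$ be the empty plan. Stage $s$ obtains $L_s$ from $L_{s-1}$ in two steps.
\begin{enumerate}
\item Decide by Lemma~\ref{lem:plan} whether some $L_{s-1}$-run of $\M_s$ violates $\CM_s$. If so, compute such a run $\rho_s$, and append the views of its unlisted writes in the order $\prec$ of $\rho_s$. The result is a plan, since this order extends $\hb$.
\item Add $V_s$ to the plan if it is missing.
\end{enumerate}
The union of the plans $L_s$ is a computable plan that contains every view. Let \Gen{} be the policy that it defines. It is computable, logical and fair.

Suppose that stage $s$ finds a run $\rho_s$. Then \Gen{} orders the writes of $\rho_s$ exactly as $\rho_s$ does. By (P2), all guards and merges along $\rho_s$ have the same outcome under \Gen. So $\rho_s$ is a run under \Gen, and it violates $\CM_s$.

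Suppose that stage $s$ finds no run. Since $L_{s-1}$ is a prefix of the final plan, every run under \Gen{} is an $L_{s-1}$-run. So no run of $\M_s$ under \Gen{} violates $\CM_s$.

To decide an instance, we find its index $s$ and carry out the first $s$ stages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
A run under any policy is a free run. Conversely, the views of the writes of a free run, in the order $\prec$, form a finite plan. Extending it to a plan of all views gives a policy under which the free run is a run. Membership now follows from Lemma~\ref{lem:plan} with empty $L$. The machine of Section~\ref{sec:hard} has the same runs under all policies, which gives hardness.
\end{proof}

\subsection{Interpreting the results}

By Theorem~\ref{thm:lower}(b), \Gen{} is not symmetric. Over $\{1,2\}$, however, every policy is symmetric: a trace that uses both threads admits only the identity renaming, and a trace with one thread is ordered by (P1). So the restriction of \Gen{} to two threads has all three properties and a decidable verification problem. The number of threads in Theorem~\ref{thm:lower}(b) is therefore optimal.

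For Lamport clocks the threshold is lower. With one thread \Lam{} coincides with \Phys, and two threads already give undecidability.

\begin{proposition}
For every model \CM{} between \SC{} and \WRA, $\Cons{\Lam}$ is undecidable for machines with guards, two threads, one variable and four registers.
\end{proposition}

\begin{proof}
We simulate an arithmetic program, keeping its number as the difference $N_1-N_2$ of the numbers of writes. Let $P_1=(\Wr,1,x,a_1)$ and $P_2=(b:=a_2)\,(\Wr,2,x,a_2)$. Start with $P_2P_1P_1$, replace each edge $(p,q,s)$ by
\[
(z:=a_1)\;(P_2^pP_1^q)^*\;P_2^sP_1^s\;[b\prec z]\,[z\prec a_2],
\]
and attach~\eqref{eq:trap} to the final location. In read-free traces, $(1,n)\prec(2,m)$ iff $n\leq m$. So the guards hold iff the new $N_2$ equals the old $N_1$. After $j$ iterations of the loop, this means that the old number was $pj+s$, and the new number is then $qj+s$. Hence some run violates \WRA{} if the program can reach its final location, and otherwise all runs are read-free.
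\end{proof}

Finally, we compare our machines with those of~\cite{source}. Under \Phys{} and \Lex, the summaries of Section~\ref{sec:pspace} can be stored in the control state. So every machine has the same traces as a plain machine of at most exponential size. This fails for every logical and fair policy, including \Gen.

\begin{proposition}\label{prop:plain}
Let $\A$ be logical and fair. No plain machine has the same traces as the scheduled store $\Put_1(x)^+\,\Put_2(x)^+\,\Pull_{12}(x)$ under $\A$.
\end{proposition}

\begin{proof}
After $n$ writes of thread $1$ and $m$ writes of thread $2$, the read returns a write of thread $2$ iff $n\leq f_{12}(m)$, by Lemma~\ref{lem:ruler}. Suppose that a plain machine had these traces. By recording which registers hold a write of thread $2$, we would obtain a finite automaton for $\{\alpha^n\beta^m\mid m\geq1,\ 1\leq n\leq f_{12}(m)\}$. For each $n\geq1$ there is a least $m$ with $\alpha^n\beta^m$ in this language, and this $m$ is unbounded as $n$ grows. So the language has infinitely many residuals and is not regular.
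\end{proof}

\section{Conclusion and Future Work}

The \PSPACE{} bounds of~\cite{source} extend to machines that compare timestamps, if these come from physical time or from lexicographic vector clocks. They also extend to correctness under all policies at once, which is a sufficient condition for correctness under any particular clock. Verifying \WRA{} becomes \PSPACE-hard as soon as merges are allowed. Decidability is lost under Lamport clocks even for scheduled stores, and for machines with guards it is lost under every logical, fair and symmetric policy.

Several questions remain. We do not know whether verification under \Lam{} is decidable for machines without guards that have two or three threads. We do not know whether Theorem~\ref{thm:lower}(b) holds without guards. Our hard instances, like those of~\cite{source}, restrict the requests of the threads, and we have not treated machines that must accept every request in every state. Lastly, \Gen{} serves only to locate the boundary of decidability, and we prove no useful complexity bound for it. It would be interesting to find a simple logical and fair policy with verification in \PSPACE.

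\end{document}
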